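\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,url}
\usepackage{fullpage}
\usepackage{braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{A Barrier to Quantum Reductions From Matrix Multiplication to Linear Systems, and Fast Quantum Algorithms for Smoothed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Doney and Musco showed that, on quantum computers, $\tr(\bv A^3)$ and $\det(\bv A)$ are as hard as $n\times n$ matrix multiplication. They asked whether the same holds for linear systems and the spectral norm. We give two partial negative answers, both for $1/\poly(n)$ accuracy.

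The first is a worst-case barrier. It covers polynomially conditioned linear systems, linear feasibility with a polynomially bounded solution, and the spectral norm. A quantum reduction that, like theirs, touches its input only by adding an encoding of it to the queried matrix needs $\tilde\Omega(n)$ calls of dimension $O(n)$, whereas $O(1)$ calls to $\tr(\bv A^3)$ suffice. Without this restriction, a black-box reduction with polylogarithmically many such calls and $\tilde O(n^2)$ overhead would give an oracle-free $\tilde O(n^2)$ time multiplication algorithm with success probability $2^{-\tilde O(n)}$.

The second is an algorithm. Let $\bv A=\bv A_0+\bv G$, where $\norm{\bv A_0}_F\le n^{3/2}$ and $\bv G$ has independent standard Gaussian entries. With quantum random-access memory, both the classical vector $\bv A^{-1}\bv b$ and the norm $\norm{\bv A}_2$ can be computed in $\tilde O(n^2)$ time, with probability $0.99$. To our knowledge, no solver faster than matrix multiplication was known even for $\bv A_0=\bv 0$. In contrast, $\tr(\bv A^3)$ remains as hard as matrix multiplication on Gaussian inputs.
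\end{abstract}

\section{Introduction}\label{sec:intro}

Solving a dense linear system to high accuracy takes $n^{\omega+o(1)}$ time by the best known general methods, where $\omega$ is the matrix multiplication exponent. A recent preprint gives $\omega\le 9/4$ \cite{openai}. The same running time applies to the spectral norm and the determinant, and fast linear programming also rests on matrix multiplication \cite{cls}. Which of these problems actually require it?

\smallskip
\noindent\textbf{Quantum Reductions for Scalar Outputs.}
Doney and Musco \cite{dm} settled this question on quantum computers for $\tr(\bv A^3)$, and, using \cite{mnsuw}, for the determinant and other spectral sums. The map $\bv C\mapsto\tr(\bv A\bv B\bv C)$ is linear, and its coefficients are the entries of $\bv A\bv B$. The Bernstein-Vazirani algorithm \cite{bv} therefore extracts the whole product from one evaluation in superposition. They ask for similar reductions to computing $\bv A^{-1}\bv b$ and $\norm{\bv A}_2$, and point to approximation error as the obstacle for linear systems.

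\smallskip
\noindent\textbf{Algorithms for Linear Systems.}
It is open whether even a Gaussian system can be solved classically faster than matrix multiplication \cite[Problem 2.8]{simons}. Quantum solvers \cite{hhl,wzp,cgj} output a state proportional to $\bv A^{-1}\bv b$. Converting it to a classical vector by tomography and iterative refinement costs a further factor of about $n$ \cite{kpipm,harkness}. For a Gaussian matrix the total is $\tilde O(n^{2.5})$, which is slower than the classical method. Near-linear lower bounds are known for quantum algorithms limited to matrix-vector queries \cite{chl,childs}. These do not address reductions in the style of \cite{dm}, where the entire matrix is in superposition.

\subsection{A Barrier to Quantum Reductions From Matrix Multiplication}\label{sec:introBarrier}

We consider three problems. Each takes a matrix $\bv K\in\Z^{N\times N}$, and the first two also take $\bv b\in\Z^N$. The dimension and all entries are at most $W=\poly(n)$ in magnitude.
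\begin{itemize}
\item \emph{Linear systems.} Given that $\norm{\bv K^{-1}}_2\le W$, find a vector within $1/W$ of $\bv K^{-1}\bv b$.
\item \emph{Linear feasibility.} Given that $\bv K\bv x\le\bv b$ has a solution of norm at most $W$, find a vector that violates no inequality by more than $1/W$.
\item \emph{Spectral norm.} Find $\norm{\bv K}_2$ to within $1/W$.
\end{itemize}
An \emph{oracle} is any function that assigns a valid answer to each query. If the promise fails, every answer is valid. A \emph{black-box reduction} makes $Q\le\poly(n)$ quantum calls, of dimensions $N_1,\ldots,N_Q$ fixed in advance. For every oracle and all $\bv A,\bv B\in\Z^{n\times n}$ with entries bounded by $\poly(n)$, it must output $\bv A\bv B$ with probability at least $2/3$.

We call a reduction \emph{additive} if it sees the input only through queries $(u,\bv X,\bv b)$, where $u\in\{0,1\}^{N_i}$ is a label, that are answered for the matrix
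$$\bv K=\bv F_u(\bv A,\bv B)+\bv X.$$
The encodings $\bv F_u$ are arbitrary and need not be efficiently computable. All of $u,\bv X,\bv b$ may be in superposition. The reductions of \cite{dm} and the textbook reduction to matrix inversion have this form.

\begin{theorem}\label{thm:barrier}
Consider a black-box reduction from $n\times n$ matrix multiplication to one of the three problems above. Let $D=\sum_iN_i$ and $N=\max_iN_i$.
\begin{enumerate}
\item[(a)] If the reduction takes time $T$ outside its calls, then there is a quantum algorithm with no oracle that takes time $O(T)+\tilde O(Q^2N^2)$ and, on every input, outputs $\bv A\bv B$ with probability at least $2^{-O(D\log^3n)}$.
\item[(b)] If the reduction is additive, then $D=\Omega(n^2)$ for linear systems and linear feasibility, and $D=\Omega(n^2/\log^2n)$ for the spectral norm, regardless of its running time.
\end{enumerate}
\end{theorem}

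Recovering $\bv A\bv B$ one column at a time takes $n$ linear systems of dimension $3n$. By part (b), no additive quantum reduction improves on this by more than a constant factor. Part (a) places no restriction on how the input is used. A reduction as tight as those of \cite{dm} would let us produce all $n^2$ entries of $\bv A\bv B$ in $\tilde O(n^2)$ time at the odds of guessing $\tilde O(n)$ bits. We know of no such algorithm, but we do not rule one out.

\subsection{Nearly Quadratic Time on Smoothed Inputs}

Our second result shows that two of these problems can be solved in nearly the time needed to read the input, once the input is randomly perturbed. As in \cite{dm}, all running times assume quantum random-access memory (QRAM). Inputs and outputs are classical.

\begin{theorem}\label{thm:smooth}
Let $\bv A=\bv A_0+\bv G$, where $\bv A_0\in\R^{n\times n}$ is fixed with $\norm{\bv A_0}_F\le\poly(n)$ and $\bv G$ has independent entries. Given $\bv A$, a quantum algorithm computes the following to $1/\poly(n)$ relative error in time $\tilde O(n^2+\sqrt n\,\norm{\bv A_0}_F)$.
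\begin{enumerate}
\item[(a)] The vector $\bv A^{-1}\bv b$ for a given $\bv b$, with high probability, if the entries of $\bv G$ are standard Gaussians or uniform signs.
\item[(b)] The norm $\norm{\bv A}_2$, with probability at least $0.99$, if they are standard Gaussians.
\end{enumerate}
\end{theorem}

The time is $\tilde O(n^2)$ even when the entries of $\bv A_0$ are $\sqrt n$ times larger than the noise. It beats $n^{9/4}$ up to a ratio of $n^{3/4-\delta}$, for any fixed $\delta>0$. The case $\bv A_0=\bv 0$ gives a nearly optimal algorithm for the quantum version of \cite[Problem 2.8]{simons}.

\Cref{thm:smooth} follows from a bound that involves no randomness in the input. Let $\alpha(\bv A)$ be the smaller of two quantities: the largest absolute row or column sum of $\bv A$, and $\max_i|\bv A_{ii}|+\norm{\bv A-\mathrm{diag}(\bv A)}_F$. In particular, $\alpha(\bv A)\le2\norm{\bv A}_F$.

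\begin{theorem}\label{thm:general}
Let $\bv A\in\R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$ with $\sigma_1/\sigma_n\le\poly(n)$. Given $\bv A$, $\bv b$, an integer $1\le k\le n/2$, and a number $\tau\ge\alpha(\bv A)\sum_{i\le n-k}\sigma_i^{-1}$, a quantum algorithm computes $\bv A^{-1}\bv b$ to $1/\poly(n)$ relative error, with high probability, in time $\tilde O(k\cdot\nnz(\bv A)+k\tau+k^3)$.
\end{theorem}

Direct tomography gives $\tilde O(\nnz(\bv A)+n\,\alpha(\bv A)/\sigma_n)$. In \Cref{thm:general}, the $k$ smallest singular values affect only logarithmic factors, and the others enter through their average reciprocal. This also helps for sparse matrices, where the general classical bound is $\tilde O(n\cdot\nnz(\bv A))$ \cite{kelner}.

\begin{corollary}\label{cor:sparse}
Let $\bv A$ be symmetric, with entries in $[-1,1]$ and at most $s\ge1$ nonzeros per row. Let $\theta$ be uniform in a unit-length subinterval of $[-s,s]$. With probability at least $0.99$, a quantum algorithm computes $(\bv A-\theta\bv I)^{-1}\bv b$ to $1/\poly(n)$ relative error in time $\tilde O(ns)$.
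\end{corollary}

Neither random inputs nor vector outputs explain these results by themselves.

\begin{proposition}\label{prop:contrast}
(a) Suppose that, for a standard Gaussian matrix $\bv G$, one can compute $\tr(\bv G^3)$ to any $1/\poly(n)$ additive error with probability $0.99$ in time $\tilde O(T(n))$. Then matrices with $\poly(n)$ bounded integer entries can be multiplied in quantum time $\tilde O(T(3n)+n^2)$.

(b) Matrix multiplication has an additive reduction, with $O(1)$ calls and $\tilde O(n^2)$ overhead, to exactly computing $\bv K^{n+2}\bv b$ for $\bv K\in\Z^{4n\times4n}$.
\end{proposition}

So on Gaussian inputs, linear systems and the spectral norm are strictly easier than $\tr(\bv A^3)$, unless quantum matrix multiplication takes $\tilde O(n^2)$ time.

\subsection{Proof Summary}

\noindent\textbf{The Barrier.}
A classical call to a solver can be removed by guessing its $\tilde O(N)$ bit answer and checking it. We show that a quantum call can be removed at the same price, although the query holds $N^2$ numbers in superposition. Plain guessing and checking fails. For a linear system, the number of guesses with small residual is proportional to $1/|\det\bv K|$, so conditioning on success reweights the superposition by exponentially varying factors.

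We cancel this weight by multiplying the amplitude by the determinant, as in the Kac-Rice formula. The determinant is never computed. Its Leibniz expansion is summed by interference, at a cost of $2^{-\tilde O(N)}$ in amplitude. This gives part (a). The simulation touches $\bv K$ only through a few matrix-vector products and $\tilde O(N)$ entries, so a communication bound gives part (b). Playing such a bound against Bernstein-Vazirani goes back to \cite{cdnt}.

\smallskip
\noindent\textbf{The Algorithm.}
Let $\bv x=\bv A^{-1}\bv b$, and suppose that we already know about $m$ random linear measurements of $\bv x$. Adding them as equations lifts roughly the $m$ smallest singular values of $\bv A$. For a Gaussian matrix, the cost of preparing the solution state then falls from $n^{1.5}$ to $n^{1.5}/m$. We use $\tilde O(m)$ copies of such a state to learn $2m$ new measurements, and repeat. Each doubling costs $\tilde O(n^{1.5})$, and after $\log_2n$ doublings we know all of $\bv x$ to constant accuracy. Iterative refinement does the rest. Sketching and averaged condition numbers are familiar from classical solvers such as \cite{dmy}, where they deal with large outlying singular values.

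\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_*$ for the sum of singular values. The pseudoinverse of $\bv M$ is $\bv M^+$, and $\nnz(\bv M)$ counts its nonzero entries. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. \emph{With high probability} means with probability at least $1-n^{-c}$ for any desired constant $c$. For a square matrix $\bv A$ and $\lambda>0$, we set
$$d_\lambda=\sum_i\frac{\lambda^2}{\sigma_i^2+\lambda^2}\le\sum_i\min\left(1,\frac{\lambda}{\sigma_i}\right).$$

\subsection{Computational Model and Precision}

Elementary gates and QRAM operations have unit cost. Real numbers are kept to $O(\log n)$ bits, with a sufficiently large constant. Every matrix that we invert has condition number $\poly(n)$, so rounding changes our results by $1/\poly(n)$ and we suppress it. In \Cref{sec:guess}, where amplitudes are exponentially small, we account for rounding explicitly and use exact gates.

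Call $\bv K$ \emph{accessible} if $\bv K/c$, for a constant $c$, is the top left block of a unitary that can be applied in $\tilde O(1)$ time. We use the following standard facts \cite{kpgd,cgj,gslw}. After $\tilde O(n+\nnz(\bv A))$ preprocessing, $\bv A/\alpha(\bv A)$ is accessible and has norm at most $1$. Accessibility is preserved by transposition, by scaling down, and by assembling $O(1)$ blocks into a larger matrix. After $\tilde O(n)$ preprocessing, the state proportional to a given vector in $\R^n$ can be prepared in $\tilde O(1)$ time.

\subsection{Quantum Primitives}

\begin{theorem}[Quantum Linear System Solver \cite{costa,dalzell}]\label{thm:qlsa}
Let $\bv K$ be accessible with $\norm{\bv K^{-1}}\le\kappa\le\poly(n)$, and let $\bv c\ne\bv 0$ be preprocessed as above. The state proportional to $\bv K^{-1}\bv c$ can be prepared to trace distance $1/\poly(n)$ in time $\tilde O(\kappa)$.
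\end{theorem}

We need a version that returns some coordinates classically, with their signs and scale. It is proved in \Cref{app:readout}.

\begin{lemma}[Partial Readout]\label{lem:readout}
Let $\bv K$ be a real accessible matrix of dimension $O(n)$ with $\norm{\bv K^{-1}}\le\kappa$, where $1\le\kappa\le\poly(n)$. Let $\bv u=\bv K^{-1}\bv c$ for a given real $\bv c$, and let $1/\poly(n)\le\eta\le1$. With high probability, the last $m$ coordinates of $\bv u$ can be computed to Euclidean error $\eta\norm{\bv u}$ in time $\tilde O(n+m\kappa/\eta^2)$.
\end{lemma}

\begin{theorem}[Nayak-Salzman \cite{ns}]\label{thm:ns}
Suppose Alice holds a uniformly random element of a set of size $M$ and exchanges $m$ qubits with Bob, in any number of rounds. Then Bob outputs her element with probability at most $4^m/M$.
\end{theorem}

\section{Main Results}\label{sec:main}

\Cref{sec:classical} collects the classical ingredients. \Cref{sec:guess,sec:scales} give the quantum constructions for the barrier and the algorithm. We combine them in \Cref{sec:proofs}.

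\subsection{Classical Linear Algebraic Lemmas}\label{sec:classical}

Both of our spectral norm results use the shift-and-invert method, see e.g.\ \cite{garber}.

\begin{lemma}[Spectral Norm to Linear Systems]\label{lem:shift}
Let $\bv K\in\R^{N\times N}$ with $N\le\poly(n)$ and $\norm{\bv K}\le R$, and let $R/\poly(n)\le\epsilon\le R$. Set $\bv J=\left(\begin{smallmatrix}\bv 0&\bv K\\\bv K^T&\bv 0\end{smallmatrix}\right)$. With high probability, $\norm{\bv K}$ can be found to within $\epsilon$ by solving $O(\log^2n)$ systems to $1/\poly(n)$ relative error. Their matrices are $\theta\bv I-\bv J$ with $\norm{\bv K}+\epsilon/10\le\theta\le2R$. The remaining work is $\tilde O(N)$ and does not involve $\bv K$.
\end{lemma}
\begin{proof}
Draw $\bv v_0$ uniformly from a fine grid in $[-1,1]^N$ and normalize it. With high probability its overlap with a top eigenvector of $\bv J$ is at least $1/\poly(n)$.

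For a shift $\theta$, let $\Delta=\theta-\norm{\bv K}>0$ and $\bv Y=(\theta\bv I-\bv J)^{-1}$, so that $\norm{\bv Y}=1/\Delta$. Applying $\bv Y$ a total of $t$ times, with relative error $\delta$ each time, gives $\bv v_t$ with $\norm{\bv v_t-\bv Y^t\bv v_0}\le((1+\delta)^t-1)\Delta^{-t}$. For suitable $t=O(\log n)$ and $\delta=1/\poly(n)$, the number $\hat\Delta=\norm{\bv v_t}^{-1/t}$ thus lies in $[0.9\Delta,1.2\Delta]$. The iterates can be stored normalized.

Start at $\theta=2R$. If $\hat\Delta\le\epsilon/2$, output $\theta$. Otherwise decrease $\theta$ by $\hat\Delta/2$, which multiplies $\Delta$ by a factor in $[0.4,0.55]$. This stops within $O(\log n)$ rounds, and $\Delta$ never falls below $\epsilon/6$.
\end{proof}

Next we recall a property of randomized Hadamard sketches, in the spirit of \cite{cnw}. Let $n$ be a power of two. Let $\bv U$ be the orthogonal Hadamard matrix with its columns multiplied by random signs. For $d\ge1$ and $0<\eta\le1/2$, a \emph{$(d,\eta)$-sketch} $\bv S$ keeps each row of $\bv U$ independently with probability $p=\min(1,Cd\log^2n/(\eta^2n))$ and scales it by $p^{-1/2}$. Here $C$ is a large constant. Once the signs and row indices are stored, $\lambda\bv S$ is accessible for $\lambda\le\sqrt p$. In particular, this holds whenever $\lambda\le\min(1,d/n)$.

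\begin{lemma}[Sketching]\label{lem:sketch}
Let $\bv S$ be a $(d,\eta)$-sketch. Fix $\bv v\in\R^n$, $\bv A\in\R^{n\times n}$, and $\lambda$ with $d_\lambda\le d$. With high probability, $\bv S$ has $\tilde O(d/\eta^2)$ rows, $\norm{\bv S\bv v}\le(1+\eta)\norm{\bv v}$, and
\begin{equation}\label{eq:embed}
(1-\eta)(\bv A^T\bv A+\lambda^2\bv I)\preceq\bv A^T\bv A+\lambda^2\bv S^T\bv S\preceq(1+\eta)(\bv A^T\bv A+\lambda^2\bv I).
\end{equation}
\end{lemma}
\begin{proof}
If $p=1$ then $\bv S$ is orthogonal, so assume $p<1$. The row count follows from a Chernoff bound. Fix $\bv Y$ with $\norm{\bv Y}\le1$ and $\norm{\bv Y}_F^2\le d$. Each row $\bv y_i$ of $\bv U\bv Y$ is $n^{-1/2}$ times a randomly signed sum of the rows of $\bv Y$. By the vector Hoeffding inequality, all $\norm{\bv y_i}^2=O(d\log n/n)$ with high probability.

Now $\bv Y^T(\bv S^T\bv S-\bv I)\bv Y=\sum_i(\xi_i/p-1)\bv y_i\bv y_i^T$, for independent Bernoulli variables $\xi_i$ of mean $p$. The norm of each term and the total matrix variance are both $O(d\log n/(pn))=O(\eta^2/(C\log n))$. By the matrix Bernstein inequality \cite{tropp}, the sum has norm at most $\eta$ with high probability. Apply this to $\bv Y=\bv v/\norm{\bv v}$ and to $\bv Y=\lambda(\bv A^T\bv A+\lambda^2\bv I)^{-1/2}$.
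\end{proof}

The next lemma describes what is gained from an estimate $\bv y$ of $\bv S\bv x$, where $\bv x=\bv A^{-1}\bv b$. Define
\begin{equation}\label{eq:pinned}
\bv M=\begin{pmatrix}\bv A\\\lambda\bv S\end{pmatrix},\qquad\bv P=\bv M^T\bv M,\qquad\bv z(\bv y)=\bv M^+\begin{pmatrix}\bv b\\\lambda\bv y\end{pmatrix},\qquad\bv K_0=\begin{pmatrix}\lambda\bv I&\bv M\\\bv M^T&\bv 0\end{pmatrix}.
\end{equation}
The matrix $\bv K_0$ is the scaled augmented form of this least squares problem \cite{bjorck}.

\begin{lemma}[Pinned Systems]\label{lem:pinned}
Suppose $\bv S$ has $m$ rows and satisfies \eqref{eq:embed} with $\eta\le1/2$.
\begin{enumerate}
\item[(a)] The solution of $\bv K_0(\bv r,\bv z)=(\bv b,\lambda\bv y,\bv 0)$ has $\bv z=\bv z(\bv y)$ and $\norm{\bv r}\le\norm{\bv y-\bv S\bv x}$. Moreover,
$$\norm{\bv z(\bv y)-\bv x}\le\min\left((1-\eta)^{-1/2},\ \lambda\norm{\bv A^{-1}}\right)\cdot\norm{\bv y-\bv S\bv x}.$$
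\item[(b)] $\norm{\bv K_0^{-1}}=O(1/\lambda)$ and $\norm{\bv K_0^{-1}}_*=O\big(m/\lambda+\sum_i(\sigma_i^2+\lambda^2)^{-1/2}\big)$.
\item[(c)] Suppose $\bv S'$ satisfies \eqref{eq:embed} at $2\lambda$. Extend $\bv K_0$ to $\bv K_1$ by adding unknowns $\bv w$ and equations $\lambda\bv S'\bv z-\lambda\bv w=\bv 0$. Then $\norm{\bv K_1^{-1}}=O(1/\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying out, with $\bv M^+=\bv P^{-1}\bv M^T$, verifies that
$$\bv K_0^{-1}=\begin{pmatrix}\lambda^{-1}(\bv I-\bv M\bv M^+)&(\bv M^+)^T\\\bv M^+&-\lambda\bv P^{-1}\end{pmatrix}.$$
Let $\bv e=(\bv 0,\bv y-\bv S\bv x)$, so that $(\bv b,\lambda\bv y)=\bv M\bv x+\lambda\bv e$. Then $\bv r=(\bv I-\bv M\bv M^+)\bv e$ and $\bv z-\bv x=\lambda\bv M^+\bv e$. Part (a) follows since $\bv P\succeq(1-\eta)\lambda^2\bv I$ and $\bv P\succeq\bv A^T\bv A$.

For (b), the projection $\bv I-\bv M\bv M^+$ has rank $m$. By \eqref{eq:embed}, the singular values of both $\bv M^+$ and $\lambda\bv P^{-1}$, suitably ordered, are at most $2(\sigma_i^2+\lambda^2)^{-1/2}$.

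For (c), the nonzero blocks of $\bv K_1^{-1}$ are $\bv K_0^{-1}$, $-\lambda^{-1}\bv I$, $\bv S'\bv M^+$, and $-\lambda\bv S'\bv P^{-1}$. We have $4\lambda^2\bv S'^T\bv S'\preceq\frac32(\bv A^T\bv A+4\lambda^2\bv I)\preceq12\bv P$. Thus $\norm{\bv S'\bv P^{-1/2}}\le\sqrt3/\lambda$, and all four blocks have norm $O(1/\lambda)$.
\end{proof}

Finally, we bound the two spectral sums that will govern our running times. Estimates like the first are standard in random matrix theory. We include a short proof.

\begin{lemma}[Smoothed Spectra]\label{lem:spectra}
Let $\bv A=\bv A_0+\bv G$ for any fixed $\bv A_0\in\R^{n\times n}$.
\begin{enumerate}
\item[(a)] For Gaussian or sign noise, there is $k=O(\log n)$ such that $\sum_{i\le n-k}\sigma_i^{-1}=O(\sqrt n\log n)$ with high probability.
\item[(b)] For Gaussian noise, $\mathbb E\sum_{j\ge2}(\sigma_1-\sigma_j)^{-1}\le2\sqrt n$.
\end{enumerate}
\end{lemma}
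\begin{proof}
(a) Fix $\lambda$. Let $\bv a_i$ be column $i$ of $\bv A$, and let $\bv Y_i=\lambda^2(\bv A\bv A^T-\bv a_i\bv a_i^T+\lambda^2\bv I)^{-1}$. This matrix is independent of $\bv a_i$, has norm at most $1$, and has trace at least $d_\lambda$. The Sherman-Morrison formula gives
$$d_\lambda=\sum_i\left(1-\bv a_i^T(\bv A\bv A^T+\lambda^2\bv I)^{-1}\bv a_i\right)=\sum_i\frac{\lambda^2}{\lambda^2+\bv a_i^T\bv Y_i\bv a_i}.$$
Given $\bv Y_i$, the quantity $\norm{\bv Y_i^{1/2}\bv a_i}$ is a convex $1$-Lipschitz function of the noise, with mean square at least $\tr(\bv Y_i)$. By Gaussian concentration, or Talagrand's inequality for signs, with high probability it is at least $\sqrt{d_\lambda}-O(\sqrt{\log n})$ for all $i$.

Choose $k$ to be a large multiple of $\log n$. If $d_\lambda>k/2$, then every $\bv a_i^T\bv Y_i\bv a_i\ge d_\lambda/4$, and so $d_\lambda\le4n\lambda^2/d_\lambda$. Hence $d_\lambda\le\max(k/2,2\lambda\sqrt n)$. At most $2d_\lambda$ singular values lie in $[0,\lambda]$. Taking $\lambda=j/(5\sqrt n)$ for each $k<j\le n$ shows that the $j$th smallest singular value exceeds $j/(5\sqrt n)$. Summing reciprocals proves (a).

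(b) The function $f(\bv X)=\norm{\bv X}$ is convex and Lipschitz. It is smooth wherever $\sigma_1>\sigma_2$, which holds almost surely. To bound its Laplacian at such a point, we may take $\bv X$ diagonal. The directions $(\bv e_1\bv e_j^T+\bv e_j\bv e_1^T)/\sqrt2$ for $j\ge2$ are orthonormal. A $2\times2$ calculation shows that the second derivative along the $j$th is $(\sigma_1-\sigma_j)^{-1}$. All other second derivatives are nonnegative, so the Laplacian is at least $\sum_{j\ge2}(\sigma_1-\sigma_j)^{-1}$.

For a convex Lipschitz $\varphi:\R\to\R$ and a standard Gaussian $g$, integration by parts gives $\mathbb E\varphi''(g)\le\mathbb E[g\varphi'(g)]$. The inequality holds because the singular part of the second derivative is nonnegative. Apply this in each coordinate. The expected Laplacian is then at most $\mathbb E\langle\bv G,\nabla f(\bv A)\rangle$. As $\nabla f(\bv A)$ is an outer product of unit vectors, this is at most $\mathbb E\norm{\bv G}\le2\sqrt n$.
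\end{proof}

\subsection{Guessing an Answer in Superposition}\label{sec:guess}

Increasing $W$ only strengthens the oracles of \Cref{sec:introBarrier}. We therefore assume that $W\ge\max(n,Q)$ is a power of two. To \emph{postselect} a register means to project it onto $\ket0$ without renormalizing.

\begin{definition}[Guessing Circuit]\label{def:guess}
A guessing circuit of integer cost $h\ge1$ maps each query $\ket\zeta$ of a given dimension, after postselecting some ancillas, to $2^{-h}\ket\zeta\ket{\psi_\zeta}$. The vector $\psi_\zeta$ must lie within $W^{-2}$ of a unit vector $\hat\psi_\zeta$ supported on strings that begin with a valid answer to $\zeta$.
\end{definition}

The normalization is required for every query, including those that violate the promise. This is what keeps a superposition intact. The next proof uses Zhandry's compressed oracles \cite{zhandry}, in the form for non-uniform distributions from \cite{cmsz}.

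\begin{lemma}[Removing the Oracle]\label{lem:remove}
Suppose that call $i$ of a black-box reduction has a guessing circuit of cost $h_i$ and size $\tilde O(N^2)$. Then there is an algorithm with no oracle that outputs $\bv A\bv B$ with probability at least $2^{-O(\sum_ih_i)}$. It replaces each call with $O(1)$ controlled uses of the circuit and its inverse, and $\tilde O(QN^2)$ other operations.
\end{lemma}
\begin{proof}
Defer all measurements to the end. Imagine one register in state $\hat\psi_\zeta$ for every possible query $\zeta$. Answer a query by XORing the answer field of register $\zeta$ into the output. These registers serve only as controls, so we could equally measure them at the start. That would fix a valid oracle. The reduction therefore succeeds with probability at least $2/3$.

Add a new basis state $\ket\bot$ to each register. With $E_\zeta=\ket{\hat\psi_\zeta}\bra\bot$, the unitary involution
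$$V_\zeta=I-\ket\bot\bra\bot+E_\zeta+E_\zeta^\dagger-E_\zeta E_\zeta^\dagger$$
exchanges $\ket\bot$ and $\hat\psi_\zeta$. Change basis in each register by $V_\zeta$. Now all registers start in $\ket\bot$, and a query applies $V_\zeta$, the XOR, and $V_\zeta$ again. In each basis state at most $Q$ registers differ from $\bot$. We store only those, as a sorted list, at a cost of $\tilde O(QN^2)$ per call.

Let $\tilde V_\zeta$ be the same expression with $\psi_\zeta$ in place of $\hat\psi_\zeta$. Then $\norm{\tilde V_\zeta-V_\zeta}=O(W^{-2})$ for every $\zeta$. Making all $2Q\le2W$ substitutions changes the final vector by $O(1/W)$.

The guessing circuit implements $2^{-h}\ket{\psi_\zeta}\bra\bot$ by postselection, and its inverse implements the adjoint. We can thus implement each of the five terms of $\tilde V_\zeta$ with the common factor $2^{-2h}$, damping with postselected Hadamard gates where needed. A uniform three-qubit selector combines them into $2^{-2h-3}\tilde V_\zeta$. These factors do not depend on the query. So with probability at least $\frac12\prod_i2^{-4(2h_i+3)}$, all postselections succeed and the output is correct.
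\end{proof}

\begin{lemma}[Guessing Circuits]\label{lem:guess}
In dimension $N$, linear feasibility and linear systems have guessing circuits of cost $O(N\log n)$ and size $\tilde O(N^2)$. They access $\bv K$ only $O(1)$ times. Each access multiplies $\bv K$ or $\bv K^T$ by a vector of $O(\log n)$ bit numbers, or reads a list of $O(N)$ entries. The same holds for the spectral norm, with the cost and number of accesses multiplied by $O(\log^2n)$.
\end{lemma}
\begin{proof}
We begin with feasibility.

\smallskip
\noindent\textbf{A Unique Solution.}
Let $\beta=W^{-8}$ and $t_+=\max(t,0)$. Consider
$$\Phi(\bv x)=\frac13\sum_i\big((\bv K\bv x-\bv b)_i\big)_+^3+\frac\beta2\norm{\bv x}^2.$$
Let $\bv L(\bv x)$ be the diagonal matrix with entries $((\bv K\bv x-\bv b)_i)_+$. The gradient and Hessian of $\Phi$ are
$$\bv g(\bv x)=\bv K^T\bv L(\bv x)^2\bv 1+\beta\bv x,\qquad\bv H(\bv x)=2\bv K^T\bv L(\bv x)\bv K+\beta\bv I\succeq\beta\bv I.$$
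For every query, $\Phi$ has a unique minimizer $\bv x_*$. Since $\Phi(\bv x_*)\le\Phi(\bv 0)\le W^4/3$, we have $\norm{\bv x_*}\le W^6$. Under the promise, $\Phi(\bv x_*)\le\beta W^2/2$, so $\bv x_*$ violates each inequality by at most $2W^{-2}$. As $\norm{\bv K}\le W^2$, every point within $W^{-4}$ of $\bv x_*$ is a valid answer.

\smallskip
\noindent\textbf{Counting Approximate Solutions.}
Let $\rho^2=C N\log_2W$, $s=W^{-c_1}$, and $\mu=W^{-c_2}$. The integers $C,c_1,c_2$ are large constants, chosen in that order. Define
$$\phi(\bv x)=\exp(-\pi\norm{\bv g(\bv x)}^2/s^2)\quad\text{if }\norm{\bv g(\bv x)}\le s\rho,\qquad\phi(\bv x)=0\quad\text{otherwise}.$$
Write $\bv H_*=\bv H(\bv x_*)$ and $\boldsymbol\ell(\bv x)=\bv H_*(\bv x-\bv x_*)$. Both $\norm{\bv g(\bv x)}$ and $\norm{\boldsymbol\ell(\bv x)}$ are at least $\beta\norm{\bv x-\bv x_*}$. Hence the ball of radius $s\rho/\beta$ about $\bv x_*$ contains both the support of $\phi$ and the set $\norm{\boldsymbol\ell(\bv x)}\le s\rho$.

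The Hessian is $W^{O(1)}$-Lipschitz and $\norm{\bv H_*}\le W^{O(1)}$. So on this ball, $\norm{\bv H-\bv H_*}\le W^{O(1)}s$ and $\norm{\bv g-\boldsymbol\ell}\le W^{O(1)}s^2$, with exponents independent of $c_1$. For large $c_1$, it follows that the support of $\phi$ consists of valid answers and contains every $\bv x$ with $\norm{\boldsymbol\ell(\bv x)}\le s\rho/2$. It also follows that, on the support,
\begin{equation}\label{eq:local}
\det\bv H(\bv x)=(1\pm W^{-3})\det\bv H_*,\qquad\phi(\bv x)=(1\pm W^{-3})\,e^{-\pi\norm{\boldsymbol\ell(\bv x)}^2/s^2}.
\end{equation}
For $t\in\{s,2s\}$, Poisson summation gives
$$\sum_{\bv x\in\mu\Z^N}e^{-\pi\norm{\boldsymbol\ell(\bv x)}^2/t^2}=\frac{(t/\mu)^N}{\det\bv H_*}(1+\delta_t),\qquad|\delta_t|\le\sum_{\bv m\in\Z^N\setminus\{\bv 0\}}e^{-\pi t^2\norm{\bv m}^2/(\mu\norm{\bv H_*})^2}.$$
For large $c_2$ we have $|\delta_t|\le W^{-3}$. A term with $\norm{\boldsymbol\ell(\bv x)}>s\rho/2$ in the sum for $t=s$ is at most $e^{-3\pi\rho^2/16}$ times the corresponding term for $t=2s$. These terms therefore make up at most a $2^{N+1}e^{-3\pi\rho^2/16}\le W^{-3}$ fraction of the sum. We conclude that
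\begin{equation}\label{eq:mass}
\sum_{\bv x\in\mu\Z^N}\phi(\bv x)=(1\pm O(W^{-3}))\frac{(s/\mu)^N}{\det\bv H_*}.
\end{equation}
We use two copies of $\bv x$, which avoids a square root of the determinant, and set
$$\ket\psi=(\mu/s)^N\sum_{\bv x,\bv x'\in\mu\Z^N}\det\bv H(\bv x)\sqrt{\phi(\bv x)\phi(\bv x')}\,\ket{\bv x,\bv x'}.$$
By \eqref{eq:local} and \eqref{eq:mass}, $\norm\psi=1\pm O(W^{-3})$ for every query.

\smallskip
\noindent\textbf{The Circuit.}
We can multiply an amplitude exactly by $a/2^m$, for a computed integer $|a|\le2^m$. Put $m$ ancillas in uniform superposition, raise a flag if their value is at least $|a|$, and apply the sign of $a$. Then undo the Hadamard gates, postselect the ancillas and the flag, and uncompute $a$.

Prepare the uniform superposition over grid points $\bv x,\bv x'\in[-2W^6,2W^6)^N$. Multiply the amplitude by $\sqrt{\phi(\bv x)\phi(\bv x')}$, rounded to relative error $W^{-3}$. This number is either zero or at least $W^{-O(N)}$, so $m=O(N\log W)$ suffices. The rounding changes $\psi$ by $O(W^{-3})$. Next, observe that
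$$\det\bv H(\bv x)=\det\bv Z,\qquad\text{where }\bv Z=\begin{pmatrix}\beta\bv I&-\bv K^T\\2\bv L(\bv x)\bv K&\bv I\end{pmatrix}.$$
The entries of $\bv Z$ are dyadic numbers with $O(\log W)$ bits, bounded by $W^c$ for a fixed integer $c$. Let $N'$ be the least power of two with $N'\ge2N$. Prepare a uniform superposition over lists $\nu\in\{1,\ldots,N'\}^{2N}$. Multiply the amplitude by $\mathrm{sgn}(\nu)\prod_i(\bv Z_{i,\nu(i)}/W^c)$ if $\nu$ is a permutation of $\{1,\ldots,2N\}$, and by zero otherwise. Undo the Hadamard gates on $\nu$ and postselect it. The net factor is exactly $\det\bv Z/(N'W^c)^{2N}$.

The result is $2^{-h}\ket\psi$, with $h=O(N\log W)$ independent of the query. We accessed $\bv K$ only to compute and uncompute $\bv g$, $\bv L$, and the $2N$ entries $\bv Z_{i,\nu(i)}$. The circuit has size $\tilde O(N^2)$ and uses only Hadamard, sign, and reversible classical gates.

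\smallskip
\noindent\textbf{The Other Two Problems.}
For a linear system, apply this circuit to $\bv K\bv x\le\bv b$, $-\bv K\bv x\le-\bv b$, padded with zero columns and with parameter $W^3$. Under the promise, the solution has norm at most $W^3$. Any valid answer has residual at most $\sqrt NW^{-3}$ and so error at most $1/W$.

For the spectral norm, run \Cref{lem:shift} reversibly with $R=W^2$ and $\epsilon=1/W$, and with its random bits in uniform superposition. Pad it to a fixed number $O(\log^2n)$ of solves and scale each system to be integral. Replace each solve by the guessing circuit for linear systems, with a large power of $W$ as its parameter, writing into a fresh register. With the unit vectors $\hat\psi$, this would be an isometry whose answer is invalid with probability at most $W^{-6}$. Using the vectors $\psi$ instead changes its output by at most $W^{-3}$. The costs add, so \Cref{def:guess} is satisfied.
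\end{proof}

\subsection{Learning a Solution One Scale at a Time}\label{sec:scales}

\begin{lemma}[Multiscale Readout]\label{lem:multi}
Let $\bv A\in\R^{n\times n}$ be accessible with $\norm{\bv A}\le1$, and let $\norm{\bv A^{-1}}_*\le\tau\le\poly(n)$ for a known $\tau$. With high probability, $\bv x=\bv A^{-1}\bv b$ can be computed to $1/\poly(n)$ relative error in $\tilde O(\tau)$ time plus $O(\log n)$ classical products of $\bv A$ with a vector.
\end{lemma}
\begin{proof}
Note that $\tau\ge n$. Padding with an identity block makes $n=2^L$ and at most doubles $\tau$. It suffices to achieve relative error $1/2$. Indeed, given an approximation $\tilde{\bv x}$, solving for the residual $\bv b-\bv A\tilde{\bv x}$ and adding the result halves the error. We repeat this $O(\log n)$ times.

Let $\eta=c/L$ for a small constant $c$. For $j=0,\ldots,L$, set $\lambda_j=2^j\eta/\tau$ and draw an independent $(2^j,\eta)$-sketch $\bv S_j$. Since $d_{\lambda_j}\le\lambda_j\tau\le2^j$, \Cref{lem:sketch} shows that $\bv S_j$ has $\tilde O(2^j)$ rows and satisfies \eqref{eq:embed} at $\lambda_j$. Since $\lambda_j\le2^j/n$, the matrix $\lambda_j\bv S_j$ is accessible. The last sketch $\bv S_L$ is orthogonal.

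We compute estimates $\bv y_j$ of $\bv S_j\bv x$, starting from $\bv y_0=\bv 0$. Given $\bv y_j$, form the system $\bv K_1$ of \Cref{lem:pinned}(c) with $\lambda=\lambda_j$, $\bv S=\bv S_j$, $\bv S'=\bv S_{j+1}$, and $\bv y=\bv y_j$. It is accessible, and its solution is $(\bv r_j,\bv z_j,\bv S_{j+1}\bv z_j)$ with $\bv z_j=\bv z(\bv y_j)$. Let $\bv y_{j+1}$ be the estimate of the last block given by \Cref{lem:readout}. This takes time
$$\tilde O\left(n+\frac{2^{j+1}}{\lambda_j\eta^2}\right)=\tilde O(\tau).$$

Let $e_j=\norm{\bv y_j-\bv S_j\bv x}/\norm{\bv x}$. By \Cref{lem:sketch}, $e_0\le2$. The vector $\bv z_j$ is determined before $\bv S_{j+1}$ is used. So with high probability, $\bv S_{j+1}$ stretches $\bv z_j$ and $\bv z_j-\bv x$ by at most $1+\eta$. As long as $e_j\le2$, \Cref{lem:pinned}(a) shows that the whole solution has norm $O(\norm{\bv x})$. Therefore
$$e_{j+1}\le(1+\eta)\frac{\norm{\bv z_j-\bv x}}{\norm{\bv x}}+O(\eta).$$
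For $j=0$ we use $\lambda_0\norm{\bv A^{-1}}\le\eta$ in \Cref{lem:pinned}(a) to get $e_1=O(\eta)$. For $j\ge1$, the other bound there gives $e_{j+1}\le(1+O(\eta))e_j+O(\eta)$. By induction, $e_j=O(L\eta)\le1/2$ for all $1\le j\le L$ when $c$ is small. We output $\bv S_L^T\bv y_L$, whose relative error is $e_L$.
\end{proof}

\subsection{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of \Cref{thm:barrier}]
Let $h=D\log n$ for linear systems and feasibility, and $h=D\log^3n$ for the spectral norm. \Cref{lem:remove,lem:guess} give a simulation that succeeds with probability at least $2^{-O(h)}$. This is part (a).

For (b), give $\bv A,\bv B$ to Alice and let Bob run the simulation, with query strings $\zeta=(u,\bv X,\bv b)$. He needs Alice only when a guessing circuit accesses $\bv K=\bv F_u(\bv A,\bv B)+\bv X$. He then sends her $u$, the vector or list of positions, and an answer register. She XORs in the corresponding product or entries of $\bv F_u(\bv A,\bv B)$ and returns the registers. Bob handles $\bv X$ himself. Each access in call $i$ moves $O(N_i\log n)$ qubits, so the total communication is $O(h)$.

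Fix an invertible $\bv B$ and draw $\bv A$ uniformly from $\{1,\ldots,n\}^{n\times n}$. The product determines $\bv A$, so \Cref{thm:ns} gives
$$2^{-O(h)}\le2^{O(h)}\cdot n^{-n^2}.$$
Hence $h=\Omega(n^2\log n)$, as claimed.
\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
Divide $\bv A$ and $\bv b$ by $\alpha(\bv A)$, and pad with an identity block so that $n$ is a power of two. Increasing $\tau$ by a constant factor, we have $\tau\ge\max(n,\sum_{i\le n-k}\sigma_i^{-1})$. We may assume $\tau\le\poly(n)$.

Set $\lambda=k/\tau\le k/n$, so that $d_\lambda\le k+\lambda\tau=2k$. Draw a $(2k,1/2)$-sketch $\bv S$, which has $m=\tilde O(k)$ rows, and form $\bv K_0$ as in \eqref{eq:pinned}. This matrix is accessible and can be applied to a vector in $\tilde O(\nnz(\bv A))$ time. By \Cref{lem:pinned}(b),
$$\norm{\bv K_0^{-1}}_*=O(m/\lambda+k/\lambda+\tau)=\tilde O(\tau).$$
After scaling by a constant, \Cref{lem:multi} solves any system in $\bv K_0$ in time $\tilde O(\nnz(\bv A)+\tau)$.

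We have $\bv z(\bv y)=\bv z(\bv 0)+\bv Y\bv y$, where $\bv Y=\lambda^2\bv P^{-1}\bv S^T$. We compute $\bv z(\bv 0)$ and the columns of $\bv Y$ with $m+1$ such solves. Since $\bv z(\bv S\bv x)=\bv x$, the vector $\bv y=\bv S\bv x$ satisfies
$$(\bv I-\bv S\bv Y)\bv y=\bv S\bv z(\bv 0).$$
By the Woodbury identity, $(\bv I-\bv S\bv Y)^{-1}=\bv I+\lambda^2\bv S(\bv A^T\bv A)^{-1}\bv S^T$, which has norm $\poly(n)$. We solve this $m\times m$ system classically in $\tilde O(k^3)$ time and output $\bv z(\bv 0)+\bv Y\bv y$. These steps amplify errors by at most $\poly(n)$, so inverse polynomial accuracy in each solve suffices.
\end{proof}

\begin{proof}[Proof of \Cref{thm:smooth}]
With high probability, $\norm{\bv A}_F\le\norm{\bv A_0}_F+2n$.

For (a), Tao and Vu \cite{tv} show that if $\norm{\bv A_0}\le\poly(n)$ and $\bv G$ has i.i.d.\ entries from a fixed distribution of finite nonzero variance, then $\norm{\bv A^{-1}}\le\poly(n)$ with high probability. By \Cref{lem:spectra}(a), \Cref{thm:general} then applies with $k=O(\log n)$ and $\tau=O(\norm{\bv A}_F\sqrt n\log n)$.

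For (b), let $\Gamma=\sum_{j\ge2}(\sigma_1-\sigma_j)^{-1}$. By \Cref{lem:spectra}(b) and Markov's inequality, $\Gamma\le400\sqrt n$ with probability at least $0.995$. Apply \Cref{lem:shift} to $\bv A$ with $R=\norm{\bv A}_F$ and $\epsilon=R/\poly(n)$. This gives $1/\poly(n)$ relative error because $\sigma_1\ge R/\sqrt n$.

Each matrix $\theta\bv I-\bv J$ is polynomially conditioned, has $\alpha(\theta\bv I-\bv J)\le4R$, and has singular values $\theta\pm\sigma_j$. Once the smallest is dropped, their reciprocals sum to at most $\Gamma+n/\sigma_1\le3\Gamma$. So \Cref{thm:general} applies with $k=1$ and $\tau=O(\norm{\bv A}_F\sqrt n)$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:sparse}]
We have $\alpha(\bv A-\theta\bv I)\le2s$. Let $\gamma_1,\ldots,\gamma_n$ be the eigenvalues of $\bv A$. With probability at least $0.998$, all $|\gamma_i-\theta|\ge1/(1000n)$. Restricted to this event, each $|\gamma_i-\theta|^{-1}$ has expectation $O(\log n)$. By Markov's inequality, with probability at least $0.995$ the event holds and $\sum_i|\gamma_i-\theta|^{-1}=O(n\log n)$. Apply \Cref{thm:general} with $k=1$.
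\end{proof}

\begin{proof}[Proof of \Cref{prop:contrast}]
(a) Let $\bv M\ne\bv 0$ be a $\poly(n)$ bounded integer matrix, and let $\gamma=1/(100\norm{\bv M}_F)$. For $t\in\{0,1,2,3\}$, the law of $\bv G+t\gamma\bv M$ is within total variation distance $0.015$ of that of $\bv G$. So with probability at least $0.9$ we obtain all four values $\tr((\bv G+t\gamma\bv M)^3)$ accurately. Their third finite difference is $6\gamma^3\tr(\bv M^3)$, and rounding recovers $\tr(\bv M^3)$. Amplify by majority vote and apply the reduction from matrix multiplication to $\tr(\bv M^3)$ in dimension $3n$ \cite[Theorem 1]{dm}.

(b) Let $\bv K$ be the weighted adjacency matrix of a directed graph on vertices $p_i,u_i,v_i,q_i$ for $1\le i\le n$. The edges $p_i\to p_{i+1}$ and $q_i\to q_{i+1}$ have weight $1$. The edges $p_i\to u_j$, $u_j\to v_k$, and $v_k\to q_l$ have weights $\bv A_{ij}$, $\bv B_{jk}$, and $\bv C_{kl}$. A walk from $p_1$ to $q_n$ that leaves the first path at $p_i$ and joins the second at $q_l$ has length $n+2+i-l$. Hence the $(p_1,q_n)$ entry of $\bv K^{n+2}$ is $\tr(\bv A\bv B\bv C)$. As in \cite{dm}, Bernstein-Vazirani over $\bv C$, modulo a large enough prime of size $\poly(n)$, recovers $\bv A\bv B$. The reduction is additive, with $\bv X$ the block holding $\bv C$.
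\end{proof}

\section{Conclusion and Open Questions}

Problems that share the running time $n^{\omega+o(1)}$ behave differently on quantum computers. One quantum call to $\tr(\bv A^3)$ can reveal $n^2$ numbers, while a call to an approximate linear system solver can be replaced by a guess of $\tilde O(n)$ bits. On Gaussian inputs, the first problem is as hard as matrix multiplication and the second takes $\tilde O(n^2)$ time. We have not determined the worst-case complexity of linear systems, and several questions remain.

\begin{itemize}
\item Can every polynomially conditioned system be solved on a quantum computer faster than matrix multiplication? \Cref{thm:general} gives no improvement when a constant fraction of the singular values are very small.
\item Can the additive restriction in \Cref{thm:barrier}(b) be traded for a standard hardness assumption? By part (a), one route is to show that multiplying matrices with success probability $2^{-\tilde O(n)}$ is no easier than doing so with probability $2/3$.
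\item Does a similar barrier hold for rank, or for linear systems over finite fields? Our proof regularizes singular inputs, which requires the reals. It also says nothing about exact solvers, or about arguments that inspect the solver's code.
\item Does \Cref{thm:smooth} have an analogue without QRAM, or on classical computers?
\end{itemize}

\appendix

\section{Reading Part of a Solution State}\label{app:readout}

The argument combines interference with a reference vector, as in the tomography of \cite{kpipm}, with auxiliary variables of known size, as in \cite{dalzell}.

\begin{proof}[Proof of \Cref{lem:readout}]
Assume $\bv c\ne\bv 0$. For $t>0$, append $m$ unknowns $v_i$ and the equations $\kappa^{-1}v_i=\kappa^{-1}t/\sqrt m$. The new matrix is accessible and its inverse has norm at most $\kappa$. Its solution is $(\bv u,t\bv 1/\sqrt m)$, with squared norm $Z=\norm{\bv u}^2+t^2$. After $\tilde O(n)$ preprocessing, \Cref{thm:qlsa} prepares the corresponding state in $\tilde O(\kappa)$ time. We use $\poly(n)$ copies, so we may treat them as exact.

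A measurement lands in the new block with probability $q=t^2/Z$. We know that $\norm{\bv u}$ lies between $\Omega(\norm{\bv c})$ and $\kappa\norm{\bv c}$. Try $O(\log n)$ values of $t$ that cover this range in factors of two. One of them has $q\in[1/3,2/3]$. Estimate each $q$ to within $0.1$, and keep a value whose estimate lies in $[0.2,0.8]$. Then $q\in[0.1,0.9]$ and $t=\Theta(\norm{\bv u})$.

Let $u_1,\ldots,u_m$ denote the desired coordinates. Pair $u_i$ with $v_i$, apply a Hadamard gate within each pair, and measure. The outcomes for pair $i$ have probabilities $p_i^\pm=(u_i\pm t/\sqrt m)^2/(2Z)$. Therefore
$$u_i=\frac{t\sqrt m}{2q}\,(p_i^+-p_i^-).$$
With $M$ samples, the empirical estimate of the vector $(p_i^+-p_i^-)_{i\le m}$ has mean squared Euclidean error at most $1/M$. By McDiarmid's inequality, its error is $O(\sqrt{\log n/M})$ with high probability. Another $M$ samples estimate $q$ to the same accuracy. The resulting error in $(u_1,\ldots,u_m)$ is $O(\norm{\bv u}\sqrt{m\log n/M})$. Taking $M=O(m\log n/\eta^2)$ proves the lemma.
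\end{proof}

\end{document}
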